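# Rigidity of closed-loop spectra for uniformly completely controllable discrete time-varying systems of dimension at least two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when two discrete time-varying linear control systems have the same closed-loop spectrum under every bounded state feedback. We assume that the coefficients are bounded, the free and closed-loop matrices are boundedly invertible, the dimension is at least two, and one system is uniformly completely controllable. The two-sided dichotomy spectra always agree if and only if the systems coincide up to a Lyapunov transformation and a scalar factor of zero growth. The analogous statement holds for the Lyapunov spectrum up to superexponentially small errors, for the one-sided dichotomy spectrum up to errors tending to zero, and for the upper Bohl exponent up to errors tending to zero in uniform mean. The results extend to static output feedback when one system is uniformly irreducible and the other has no larger dimension.

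**Keywords:** Time-varying systems, Dichotomy spectrum, Lyapunov spectrum, Feedback, Inverse spectral problem.

## 1. Introduction

The dichotomy spectrum, which goes back to Sacker and Sell [12], and the Lyapunov spectrum are the standard substitutes for eigenvalues in the theory of time-varying systems. Both have a pole placement theorem. If

$$x_{n+1}=A_nx_n+B_nu_n$$

is uniformly completely controllable, then a bounded feedback $u_n=U_nx_n$ can assign any Lyapunov spectrum [4] and, as Cuong and Doan [7] showed, any dichotomy spectrum on $\mathbb Z$. Necessary and sufficient conditions for assignability on the half-line were given in [2, 3].

These results describe the range of the map $U\mapsto\Sigma_{\rm ED}(A+BU)$. By [7], this range is the same for all uniformly completely controllable systems of a given dimension. We ask how much the map itself remembers: *if two systems have the same closed-loop spectrum under every feedback, must they be the same system?*

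We answer this in dimension at least two, when one system is uniformly completely controllable and the boundedness and invertibility assumptions of [7] hold. Up to a change of coordinates and a scalar factor, the two-sided spectrum used in [7] determines every coefficient at every time. The Lyapunov spectrum, the one-sided dichotomy spectrum and the upper Bohl exponent determine the coefficients asymptotically, with three different accuracies. In all four cases our condition is necessary and sufficient.

To our knowledge, the question has not been considered for time-varying systems. Its closest precedent is the time-invariant identity

$$\det(zI-A-BVC)=\det(zI-A)\det\big(I-VC(zI-A)^{-1}B\big).$$

It shows that the closed-loop poles determine the transfer function, and hence a minimal realization [9]. A second precedent is the rigidity of suitable group representations with prescribed spectral radii, see [6]. In our setting there is neither a characteristic polynomial nor a periodic orbit, and each coefficient acts only once.

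The sufficiency of our conditions is classical perturbation theory, cf. [1, 8]. The new content is their necessity. Its proof borrows the device of steering an expanding direction into a contracting subspace, known from the work of Millionshchikov and of Mañé, Bochi and Viana, see [5]. It also adapts the uniqueness argument of realization theory [9].

Section 2 recalls the spectra and states the main result. Subsection 3.1 reconstructs a system from finite-time data, and Subsection 3.2 shows that the spectra detect these data. The proof is completed in Subsection 3.3. The Appendix contains two perturbation lemmas.

**Notations.** Norms are Euclidean norms and the induced operator norms. We write $\mathcal L^\infty$ for the bounded matrix sequences on $\mathbb Z$, and $\mathcal L^{\rm Lya}$ for those that also have a bounded sequence of inverses. The *density* of $\Omega\subset\mathbb Z_{\ge0}$ means $\lim_{N\to\infty}\sup_{n\ge0}\#(\Omega\cap[n,n+N))/N$. A bounded sequence $\varepsilon_n\ge0$ tends to zero *in uniform mean* if

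$$\lim_{N\to\infty}\sup_{n\ge0}\frac1N\sum_{j=n}^{n+N-1}\varepsilon_j=0 .$$

Equivalently, $\{n\ge0:\varepsilon_n\ge\epsilon\}$ has density zero for every $\epsilon>0$.

## 2. Preliminaries and main results

### 2.1. Spectra of discrete time-varying linear systems

For $M\in\mathcal L^{\rm Lya}$ and $m\ge n$, put $\Phi_M(m,n)=M_{m-1}\cdots M_n$ and $\Phi_M(n,m)=\Phi_M(m,n)^{-1}$. We say that $M$ has an *exponential dichotomy* (ED) on $\mathbb Z$, or on a half-line, if there are $\Gamma,\alpha>0$ and projections $P_n$ such that, on this set, $P_{n+1}M_n=M_nP_n$ and

$$\|\Phi_M(m,n)P_n\|+\|\Phi_M(n,m)(I-P_m)\|\le\Gamma e^{-\alpha(m-n)}\qquad(m\ge n).$$

We call $I-P_n$ the unstable projection.

**Definition 1** (Spectra). Let $\chi_M(\xi)=\limsup_{n\to\infty}\frac1n\log\|\Phi_M(n,0)\xi\|$. We set

$$\begin{aligned}
\Sigma_{\rm ED}(M)&=\{\gamma\in\mathbb R: e^{-\gamma}M\text{ has no ED on }\mathbb Z\},\\
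\Sigma^+_{\rm ED}(M)&=\{\gamma\in\mathbb R: e^{-\gamma}M\text{ has no ED on }\mathbb Z_{\ge0}\},\\
\Sigma_{\rm Lya}(M)&=\{\chi_M(\xi):\xi\ne0\}.
\end{aligned}$$

Let $\mathbb T$ be one of $\mathbb Z$, $\mathbb Z_{\ge0}$, $\{0\}$. A limit with subscript $\mathbb T$ is taken as $m-n\to\infty$ with $n\in\mathbb T$. Put

$$\beta_{\mathbb T}(M)=\limsup_{\mathbb T}\frac{\log\|\Phi_M(m,n)\|}{m-n}.$$

Thus $\beta_{\mathbb Z_{\ge0}}$ is the upper Bohl exponent and $\beta_{\{0\}}$ is the top Lyapunov exponent. Changing finitely many terms of $M$ within $\mathcal L^{\rm Lya}$ does not change $\beta_{\mathbb T}$. We use the following standard facts, see [8, 10, 11].

- **(F1)** The three spectra are unchanged when $M_n$ is replaced by $T_{n+1}M_nT_n^{-1}$ with $T\in\mathcal L^{\rm Lya}$. Their maxima are $\beta_{\mathbb Z}$, $\beta_{\mathbb Z_{\ge0}}$ and $\beta_{\{0\}}$, respectively.
- **(F2)** If $M,M'\in\mathcal L^{\rm Lya}$ and $M_n-M_n'\to0$ along a half-line, then $M$ has an ED there if and only if $M'$ does.
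- **(F3)** $M$ has an ED on $\mathbb Z$ if and only if it has one on both half-lines and the spaces of forward bounded and backward bounded solutions are complementary.

A scalar sequence $c\in\mathcal L^{\rm Lya}$ is called *$\mathbb T$-neutral* if

$$\lim_{\mathbb T}\frac1{m-n}\sum_{j=n}^{m-1}\log|c_j|=0.$$

Multiplication by such a sequence preserves the spectrum that corresponds to $\mathbb T$ in (F1).

### 2.2. Setting and statement of the main result

We work with static output feedback, which contains state feedback as the case $C_n=I$. Consider two systems

$$x_{n+1}=A_nx_n+B_nu_n,\qquad y_n=C_nx_n,\qquad x_n\in\mathbb R^d,\tag{1}$$

$$\tilde x_{n+1}=\tilde A_n\tilde x_n+\tilde B_nu_n,\qquad y_n=\tilde C_n\tilde x_n,\qquad \tilde x_n\in\mathbb R^{\tilde d},\tag{2}$$

where $n\in\mathbb Z$, $u_n\in\mathbb R^s$, $y_n\in\mathbb R^q$, $A,\tilde A\in\mathcal L^{\rm Lya}$ and $B,\tilde B,C,\tilde C\in\mathcal L^\infty$. For $V\in\mathbb R^{s\times q}$, put

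$$F_n(V)=A_n+B_nVC_n,\qquad\tilde F_n(V)=\tilde A_n+\tilde B_nV\tilde C_n .$$

A feedback $U\in\mathcal L^\infty$ is *admissible* if both $F(U)=(F_n(U_n))_n$ and $\tilde F(U)=(\tilde F_n(U_n))_n$ belong to $\mathcal L^{\rm Lya}$. The forward products of these sequences are denoted by $\Phi_U(m,n)$ and $\tilde\Phi_U(m,n)$, whether or not $U$ is admissible.

**Definition 2** (Controllability and irreducibility). The pair $(A,B)$ is *uniformly completely controllable* if there are $K\in\mathbb N$ and $\alpha>0$ such that, starting from $0$ at any time, every $\xi\in\mathbb R^d$ can be reached in $K$ steps with controls of norm at most $\alpha\|\xi\|$.

System (1) is *uniformly irreducible* if there are $K\in\mathbb N$ and $\alpha>0$ such that

$$\max_{\|U\|_\infty\le1}|\xi^\top\Phi_U(n+K,n)\eta|\ge\alpha$$

for all $n\in\mathbb Z$ and all unit vectors $\xi,\eta$.

Suppose $\tilde d=d$. Given $T\in\mathcal L^{\rm Lya}$ and a scalar sequence $c\in\mathcal L^{\rm Lya}$, we measure the difference between the systems by

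$$\varepsilon_n=\max_{\|V\|\le1}\big\|T_{n+1}\tilde F_n(V)T_n^{-1}-c_nF_n(V)\big\|.\tag{3}$$

**Theorem 3** (Rigidity of closed-loop spectra). *Let $d\ge2$ and $\tilde d\le d$, and let (1) be uniformly irreducible. For each row of the table, the following statements are equivalent.*

*(a) The spectral data of $F(U)$ and $\tilde F(U)$ agree for every admissible $U$.*

*(b) $\tilde d=d$, and there are $T\in\mathcal L^{\rm Lya}$ and a $\mathbb T$-neutral sequence $c$ for which (3) satisfies the error condition.*

| Row | Spectral data | Error condition | $\mathbb T$ |
|---|---|---|---|
| (i) | $\Sigma_{\rm ED}$ | $\varepsilon_n=0$ for all $n\in\mathbb Z$ | $\mathbb Z$ |
| (ii) | $\Sigma_{\rm Lya}$, or only its maximum | $e^{\sigma n}\varepsilon_n\to0$ as $n\to+\infty$, for every $\sigma>0$ | $\{0\}$ |
| (iii) | $\Sigma^+_{\rm ED}$ | $\varepsilon_n\to0$ as $n\to+\infty$ | $\mathbb Z_{\ge0}$ |
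| (iv) | $\max\Sigma^+_{\rm ED}$ | $\varepsilon_n\to0$ in uniform mean | $\mathbb Z_{\ge0}$ |

No controllability or observability is required of (2). If both systems are uniformly irreducible, the restriction $\tilde d\le d$ is only a matter of labelling.

**Corollary 4** (State feedback). *Let $\tilde d=d\ge2$ and $C_n=\tilde C_n=I$, and let $(A,B)$ be uniformly completely controllable. Then the conclusions of Theorem 3 hold. If moreover $\inf_n\|B_n\|>0$, no change of coordinates is needed, and (3) can be replaced by*

$$\varepsilon_n=\|\tilde A_n-c_nA_n\|+\|\tilde B_n-c_nB_n\|.$$

**Remark 5.** (1) In the last situation, suppose that $\tilde A=A$. The four conditions then reduce to the error conditions for $\|\tilde B_n-B_n\|$. Consecutive rows are separated by differences of size $e^{-n^2}$, of size $1/(1+|n|)$, and of size one at the powers of two and zero elsewhere. In [7], assignability of the Lyapunov spectrum is deduced from that of the dichotomy spectrum. On the half-line the inverse problem reverses this order: the top Lyapunov exponent alone detects errors that $\Sigma^+_{\rm ED}$ cannot detect.

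(2) Neither $d\ge2$ nor irreducibility can be omitted. Take

$$F_n(u)=1+u\qquad\text{or}\qquad F_n(u)=\begin{pmatrix}0&1\\1+u&0\end{pmatrix},$$

and obtain $\tilde F$ by replacing $u$ with $2u$ at time $0$ only. Both examples are controllable and observable. Their closed loops are kinematically equivalent to diagonal systems, and the spectrum of a scalar system is unaffected by one term. Hence (a) holds in row (i). But $\varepsilon_0=0$ is impossible, because $1+u$ and $1+2u$ are not proportional.

(3) A controllable and observable time-invariant triple is uniformly irreducible whenever $\gcd\{j\ge1:CA^{j-1}B\ne0\}=1$. Indeed, choose $i,l<d$ with $\xi^\top A^iB\ne0$ and $CA^l\eta\ne0$. For large $K$, the number $K-1-i-l$ is a sum of elements of the set above. The corresponding multilinear term of $\xi^\top\Phi_U(K,0)\eta$ is nonzero, and compactness of the unit sphere gives $\alpha$.

## 3. Proof of the main results

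The proof has two parts. To each of a sequence of short time windows we attach a number $\delta_k$. It measures how well a feedback can send a given line into a given hyperplane for (1) while avoiding the same event for (2). We first show that the systems nearly coincide where $\delta_k$ is small. We then show that equality of the spectral data forces $\delta_k$ to be small.

The hypotheses of Theorem 3 are assumed throughout. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the two systems. In particular, they do not depend on time or on the gains chosen below.

### 3.1. Reconstruction from finite time windows

Fix $r\in(0,1]$ such that $F_n(V)$ and $\tilde F_n(V)$ have uniformly bounded inverses for $\|V\|\le r$. A feedback on a finite interval is *small* if all its terms have norm at most $r$.

All polynomials below have bounded degree. Their variables are the entries of a feedback on an interval of length at most $20K$, with $K$ as in the definition of uniform irreducibility. We write $[p]$ for the maximum of $\|p\|$ over small feedbacks, and $p=O(\delta)$ means $[p]\lesssim\delta$. A vector- or matrix-valued polynomial $x$ is *spanning* if $[x]\lesssim1$ and $[\langle\zeta,x\rangle]\gtrsim\|\zeta\|$ for all $\zeta$.

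**Lemma 6.** *The following statements hold.*

- **(P1)** *The maximum of $\|p\|$ on a fixed bounded set is $O([p])$. The same is true for the derivatives of $p$.*
- **(P2)** *If $p$ is scalar, then $[px]\gtrsim[p][x]$ for every polynomial $x$. For scalar $p_1,\dots,p_4$, there is a small $U$ with $|p_i(U)|\gtrsim[p_i]$ for all $i$.*
- **(P3)** *If $x$ is spanning, then some of its values at small feedbacks form a basis whose matrix has bounded inverse. Hence $[Zx]\gtrsim\|Z\|$ for every linear map $Z$. If $y$ is spanning and depends on different variables, then $[y^\top Zx]\gtrsim\|Z\|$.*
- **(P4)** *If $x$ is spanning in $\mathbb R^d$, then $[Zx\wedge x]\gtrsim\|Z-\frac{\operatorname{tr}Z}{d}I\|$.*

*Proof.* (P1) is the equivalence of norms in finite dimension. The first part of (P2) follows by compactness, since a product of nonzero polynomials is nonzero. For the second part, maximize the modulus of the product of the nonzero $p_i$. For (P3), choose the values one at a time, testing against a unit vector orthogonal to those already chosen.

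If (P4) failed, compactness would give a traceless $Z\ne0$ and a spanning $x$ with $Zx\wedge x\equiv0$. Then $Z$ has real eigenvalues, and the product of the polynomials $\|(Z-\lambda I)x\|^2$ over these eigenvalues vanishes identically. One factor therefore vanishes identically, so $Z=\lambda I$. This is a contradiction. ∎

Since $d\ge2$, a $d\times d$ matrix $X$ of rank at most one has a nontrivial kernel. Consequently,

$$\|X-\kappa I\|\ge\max\{|\kappa|,\tfrac12\|X\|\}\qquad(\kappa\in\mathbb R).\tag{4}$$

**Lemma 7.** *(a) If $K\le m-n\le20K$ and $\xi,\eta$ are unit vectors, then $\Phi_U(m,n)\eta$ and $\Phi_U(m,n)^\top\xi$ are spanning.*

*(b) Any $K$ consecutive times contain a time $j$ such that $\|B_jEC_j\|\gtrsim1$ for some rank-one matrix $E$ of norm one.*

*(c) If $3K\le m-n\le20K$, then $\Phi_U(m,n)$ is spanning in $\mathbb R^{d\times d}$.*

*Proof.* For (a), set the feedback to zero at all but the first $K$ times, and use Definition 2 and (P1).

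For (b), choose unit vectors with $\xi^\top\Phi_A(n+K,n)\eta=0$. Definition 2 then gives $\alpha\lesssim\max_{n\le j<n+K}\|B_j\|\|C_j\|$. Choose $E$ with $\|B_jEC_j\|=\|B_j\|\|C_j\|$.

For (c), take such a time $j\in[n+K,n+2K)$ and write $B_jEC_j=vw^\top$ with $\|w\|=1$. The derivative of $\operatorname{tr}(Z\Phi_U(m,n))$ with respect to $U_j$ in the direction $E$ is $w^\top\Phi_U(j,n)Z\Phi_U(m,j+1)v$. Now apply (a), (P3) and (P1). ∎

Put $L=4K$. By Lemma 7(b), we can fix times $m_k\in[kL,kL+K)$ and rank-one matrices $E_k$ of norm one such that

$$B_{m_k}E_kC_{m_k}=v_kw_k^\top,\qquad\|v_k\|\asymp1,\quad\|w_k\|=1.$$

Since $E_k$ has rank one, there are numbers $\kappa_k,\tilde\kappa_k$ with

$$\det F_{m_k}(tE_k)=(1+t\kappa_k)\det A_{m_k},\qquad\det\tilde F_{m_k}(tE_k)=(1+t\tilde\kappa_k)\det\tilde A_{m_k}.\tag{5}$$

We call $J_k=[m_k,m_{k+1})$ a *block*, and put $H_k=\Phi_U(m_{k+1},m_k)$ and $\tilde H_k=\tilde\Phi_U(m_{k+1},m_k)$. The *window* $W_k=[m_{k-1},m_{k+3})$ consists of four blocks. On it we consider the polynomials

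$$f=\xi^\top\Phi_U(m_{k+3},m_{k-1})\eta,\qquad\tilde f=\tilde\xi^\top\tilde\Phi_U(m_{k+3},m_{k-1})\tilde\eta,\tag{6}$$

where $\xi,\eta$ are unit vectors and $\tilde\xi,\tilde\eta$ are arbitrary.

For a constant $Q$, let $\mathcal Z_k(\xi,\eta)$ be the compact set of feedbacks on $W_k$ such that $f(U)=0$ and

$$\|U_n\|\le Q,\qquad|\det F_n(U_n)|\ge Q^{-1},\qquad|\det\tilde F_n(U_n)|\ge Q^{-1}\qquad(n\in W_k).$$

This set depends only on the directions of $\xi$ and $\eta$, so we use the notation for all nonzero vectors.

**Lemma 8.** *The constant $Q$ can be chosen so that all sets $\mathcal Z_k(\xi,\eta)$ are nonempty and the following holds. If $j\in\{k,k+1,k+2\}$ and $\partial$ is the derivative with respect to $U_{m_j}$ in the direction $E_j$, then*

$$[\tilde f\,\partial f-f\,\partial\tilde f]\lesssim\max_{\mathcal Z_k(\xi,\eta)}|\tilde f|.$$

*Proof.* The polynomials $f$, $\tilde f$, $D=\det F_{m_j}(U_{m_j})$ and $\tilde D=\det\tilde F_{m_j}(U_{m_j})$ are affine in the direction $E_j$. For such a polynomial $h$, put $h^*=h\,\partial f-f\,\partial h$. If $\partial f(U)\ne0$, obtain $U'$ from $U$ by subtracting $(f(U)/\partial f(U))E_j$ from $U_{m_j}$. Then

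$$f(U')=0,\qquad h(U')=h^*(U)/\partial f(U).\tag{7}$$

Let $x=\Phi_U(m_j,m_{k-1})\eta$ and $y=\Phi_U(m_{k+3},m_j+1)^\top\xi$. These are spanning polynomials in different variables, and $\partial f=y^\top v_jw_j^\top x$. Thus $[\partial f]\asymp1$. At $U_{m_j}=0$ we have

$$D^*=\det A_{m_j}\cdot y^\top(v_jw_j^\top-\kappa_jA_{m_j})x .$$

By (4) and (P3), $[D^*]\gtrsim1$. The same computation with $\tilde\kappa_j$ gives $[\tilde D^*]\gtrsim1$.

Choose a small $U$ by applying (P2) to $\partial f,D^*,\tilde D^*,\tilde f^*$. By (7), $U'\in\mathcal Z_k(\xi,\eta)$ for a constant $Q$ depending only on the systems, and $|\tilde f(U')|\gtrsim[\tilde f^*]$. ∎

Fix this $Q$. Let $\delta_k$ be the largest number such that

$$\max_{\mathcal Z_k(\xi,\eta)}|\tilde f|\ge\delta_k[\tilde f]\qquad\text{for all }\xi,\eta,\tilde\xi,\tilde\eta\text{ in (6)}.\tag{8}$$

By (P1), $0\le\delta_k\lesssim1$.

**Proposition 9** (Reconstruction). *If $\inf_k\delta_k=0$, then $\tilde d=d$, and there are $T,c\in\mathcal L^{\rm Lya}$ for which*

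$$\varepsilon_n\lesssim\sqrt{\delta_k}+\sqrt{\delta_{k+1}}\qquad(n\in J_k,\ k\in\mathbb Z).$$

*Proof.* Let $\delta_*>0$ be a sufficiently small constant. In Steps 1–3 we suppose that $\delta_k<\delta<\delta_*$. We fix vectors in (6) with $[\tilde f]=1$ and $|\tilde f|\le\delta$ on $\mathcal Z_k(\xi,\eta)$.

*Step 1: Identification of the state spaces.* Let $j\in\{k,k+1,k+2\}$. Put $x_j=\Phi_U(m_j,m_{k-1})\eta$ and $y=\Phi_U(m_{k+3},m_j)^\top\xi$, and define $\tilde x_j,\tilde y$ likewise. Since $E_j$ has rank one,

$$f=y^\top x_j,\qquad\tilde f=\tilde y^\top\tilde x_j,\qquad\partial f=ab,\qquad\partial\tilde f=\tilde a\tilde b .$$

Here the scalar polynomials $a,\tilde a$ depend only on times before $m_j$, and $b,\tilde b$ only on later times. We have $[a]\asymp[b]\asymp1$. By Lemma 8,

$$ab\,\tilde y^\top\tilde x_j-\tilde a\tilde b\,y^\top x_j=O(\delta).\tag{9}$$

Since $[\tilde f\,\partial f]\gtrsim1$ by (P2), this gives $[\partial\tilde f]\gtrsim1$. Also $[\partial\tilde f]\lesssim1$ by (P1). We may therefore normalize the factors so that $[\tilde a]\asymp[\tilde b]\asymp1$.

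By (P2), $\tilde by$ is spanning. Choose $d$ small feedbacks on $[m_j,m_{k+3})$ at which the rows $\tilde by^\top$ form a matrix $Y$ with bounded inverse. Let $\tilde Y$ have the rows $b\tilde y^\top$, evaluated at the same feedbacks. Put $G_j=Y^{-1}\tilde Y$ and $z_j=G_j\tilde x_j$. Then (9) yields

$$az_j=\tilde ax_j+O(\delta).\tag{10}$$

By (P2), it follows that $z_j$ is spanning and that $z_j\wedge x_j=O(\delta)$. In particular, $G_j:\mathbb R^{\tilde d}\to\mathbb R^d$ is onto. Hence $\tilde d=d$ and $G_j$ is invertible.

*Step 2: Comparison on one block.* Let $j\in\{k,k+1\}$, $H=H_j$ and $\Psi=G_{j+1}\tilde H_jG_j^{-1}$. Then $x_{j+1}=Hx_j$ and $z_{j+1}=\Psi z_j$, and $z_j$ does not depend on the feedback on $J_j$. Since $z_j$ and $z_{j+1}$ are spanning, (P3) gives $[\Psi]\asymp1$. By (10),

$$\tilde a\,\Psi x_j\wedge Hx_j=a\,z_{j+1}\wedge x_{j+1}+O(\delta)=O(\delta).$$

For each fixed small feedback on $J_j$, remove the factor $\tilde a$ by (P2) and apply (P4) to $H^{-1}\Psi$. We obtain

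$$\Psi-\rho H=O(\delta),\qquad\text{where }\rho=\tfrac1d\operatorname{tr}(H^{-1}\Psi).$$

We claim that $\rho$ is nearly constant. The function $(\det H)(\Psi-\rho H)$ is a polynomial, and $|\det H|\asymp1$ on small feedbacks. By (P1), the first and second derivatives of $\Psi-\rho H$ are therefore $O(\delta)$ as well.

Let a prime denote differentiation in one entry of one $U_n$. Then $H''=\Psi''=0$, and the matrices $X=H^{-1}H'$ and $\tilde X=H^{-1}\Psi'$ have rank at most one. Hence

$$\tilde X-\rho'I=\rho X+O(\delta),\qquad\rho''I+2\rho'X=O(\delta).$$

By (4), the first relation gives $|\rho'|\lesssim\|X\|+\delta$, and the second gives $|\rho'|\|X\|\lesssim\delta$. Thus $|\rho'|\lesssim\sqrt\delta$. The set of small feedbacks is convex, so

$$\Psi=\rho(0)H+O(\sqrt\delta).\tag{11}$$

Since $[\Psi]\asymp1$, we also have $|\rho(0)|\asymp1$.

*Step 3: Bounds for $G_j$.* By (11) and Lemma 7(c), $\Psi$ is spanning in $\mathbb R^{d\times d}$. The linear map $Z\mapsto G_{j+1}^{-1}ZG_j$ sends $\Psi$ to the bounded polynomial $\tilde H_j$. So (P3) gives $\|G_{j+1}^{-1}\|\|G_j\|\lesssim1$. The definition of $\Psi$ gives

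$$\|G_{j+1}\|\lesssim\|G_j\|,\qquad\|G_j^{-1}\|\lesssim\|G_{j+1}^{-1}\|.$$

Divide $G_k,G_{k+1},G_{k+2}$ by $\|G_k\|$. This leaves (11) unchanged, and the three matrices and their inverses become bounded.

Now let $\delta\downarrow\delta_k$ and pass to a convergent subsequence. We obtain matrices $G^k_j$ and numbers $\rho^k_j$, bounded together with their inverses, such that

$$G^k_{j+1}\tilde H_j(G^k_j)^{-1}=\rho^k_jH_j+O(\sqrt{\delta_k})\qquad(j=k,k+1).\tag{12}$$

At least one index satisfies $\delta_k<\delta_*$, so $\tilde d=d$. For indices with $\delta_k\ge\delta_*$, relation (12) holds with $G^k_j=I$ and $\rho^k_j=1$.

*Step 4: Gluing.* Put $\theta_k=\sqrt{\delta_k}+\sqrt{\delta_{k+1}}$ and $S_j=G^{k+1}_j(G^k_j)^{-1}$ for $j=k+1,k+2$. The two instances of (12) on $J_{k+1}$ give

$$\rho^k_{k+1}S_{k+2}H_{k+1}-\rho^{k+1}_{k+1}H_{k+1}S_{k+1}=O(\theta_k).$$

By Lemma 7(c) and (P3), we may replace $H_{k+1}$ here by any matrix $Z$ with $\|Z\|\le1$. Taking first $Z=I$, we find that $S_{k+1}$ commutes with every such $Z$ up to $O(\theta_k)$. Hence $S_{k+1}=\tau I+O(\theta_k)$ with $|\tau|\asymp1$; if $\theta_k$ is not small, take $\tau=1$. With $T_{m_k}=G^k_k$, we get

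$$T_{m_{k+1}}\tilde H_kT_{m_k}^{-1}=\rho_kH_k+O(\theta_k),\qquad|\rho_k|\asymp1.$$

For $m_k\le n<m_{k+1}-1$, set $T_{n+1}=A_nT_n\tilde A_n^{-1}$ and $c_n=1$. Set $c_{m_{k+1}-1}=\rho_k$. Then $T,c\in\mathcal L^{\rm Lya}$.

The product over $J_k$ of the matrices $\hat F_n(U_n)=c_n^{-1}T_{n+1}\tilde F_n(U_n)T_n^{-1}$ equals $H_k+O(\theta_k)$. By construction, $\hat F_n(0)=A_n$ except at the last time of the block. Taking $U=0$ shows that $\hat F_n(0)=A_n+O(\theta_k)$ at that time. Taking only one $U_n$ nonzero now gives $\hat F_n(V)=F_n(V)+O(\theta_k)$ for $\|V\|\le r$. By (P1), this extends to $\|V\|\le1$. ∎

### 3.2. Detection of the numbers $\delta_k$ by the spectra

We first construct feedbacks with one strongly expanding direction.

**Lemma 10** (High gain). *There is $R_*\ge1$ with the following property. For every bounded sequence $R_k\ge R_*$, there is an admissible $U$ with $\|U_n\|\le4R_k$ on $J_k$ and*

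$$H_k=\mu_k\eta_{k+1}\xi_k^\top+N_k,\qquad\xi_k^\top\eta_k=1,\quad N_k\eta_k=0,\quad\xi_{k+1}^\top N_k=0,$$

*where $|\mu_k|\asymp R_k$, $\|\xi_k\|\asymp\|\eta_k\|\asymp1$ and $\|N_k\|\lesssim1$.*

*Proof.* For a given $\kappa$, at most one $t\in\{R_k,2R_k,4R_k\}$ satisfies $|1+t\kappa|<1/4$. Choose $t_k$ in this set so that the inequality fails for both $\kappa_k$ and $\tilde\kappa_k$, and put $U_{m_k}=t_kE_k$. On the rest of $J_k$, use Lemma 7(a) to choose a small feedback with

$$|w_{k+1}^\top\Phi_U(m_{k+1},m_k+1)v_k|\gtrsim1.$$

By (5), $U$ is admissible. Moreover,

$$H_k=\tau_ke_{k+1}w_k^\top+D_k,\qquad w_k^\top e_k=1,\quad|\tau_k|\asymp R_k,\quad\|e_k\|+\|D_k\|\lesssim1.$$

On the set $\{\eta:w_k^\top\eta=1,\ \|\eta-e_k\|\le1\}$, consider the map

$$\eta\mapsto\frac{H_k\eta}{w_{k+1}^\top H_k\eta}=\frac{e_{k+1}+D_k\eta/\tau_k}{1+w_{k+1}^\top D_k\eta/\tau_k}.$$

Its values are $e_{k+1}+O(1/R_*)$, and its Lipschitz constant is $O(1/R_*)$. For large $R_*$, the contraction principle on sequences gives vectors $\eta_k=e_k+O(1/R_*)$ with $H_k\eta_k=\mu_k\eta_{k+1}$ and $\mu_k=\tau_k+O(1)$.

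The same argument for the transposes gives $\xi_k=w_k+O(1/R_*)$ with $H_k^\top\xi_{k+1}\in\mathbb R\xi_k$. Rescale so that $\xi_k^\top\eta_k=1$. Then $\xi_{k+1}^\top H_k=\mu_k\xi_k^\top$, and $N_k=H_k(I-\eta_k\xi_k^\top)$ satisfies the required identities. Finally, if $x\perp\xi_k$, then $\xi_{k+1}^\top H_kx=0$. This gives $|\tau_kw_k^\top x|\lesssim\|x\|$, hence $\|H_kx\|\lesssim\|x\|$ and $\|N_k\|\lesssim1$. ∎

For this feedback and $l>k$, we have

$$\Phi_U(m_l,m_k)=\mu_{l-1}\cdots\mu_k\,\eta_l\xi_k^\top+N_{l-1}\cdots N_k,\tag{13}$$

$$\log\|\Phi_U(m_l,m_k)\|=\sum_{j=k}^{l-1}\log R_j+O(l-k).\tag{14}$$

To *switch* the window $W_k$ means to replace $U$ on $W_k$ by an element of $\mathcal Z_k(\xi_{k+3},\eta_{k-1})$. Switching any family of disjoint windows preserves admissibility.

**Proposition 11.** *If statement (a) of Theorem 3 holds in row (i), then $\delta_k=0$ for all $k$. If it holds in row (iii), then $\delta_k\to0$ as $k\to+\infty$.*

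*Proof.* Apply Lemma 10 with $R_k\equiv R$ large, and put $\gamma=\frac3{4L}\log R$. By (13) and $m_k=kL+O(1)$, the sequence $e^{-\gamma}F(U)$ has an ED on $\mathbb Z$ whose unstable projection at time $m_k$ is $\eta_k\xi_k^\top$. Thus $\gamma$ lies outside the spectrum under consideration and below its maximum. By assumption, $e^{-\gamma}\tilde F(U)$ has an ED on $\mathbb T$ with a nonzero unstable projection.

This projection has rank one. Indeed, $\tilde H_k$ is the sum of a bounded matrix and a matrix of rank at most one and norm $O(R)$. So it multiplies areas by at most $O(R)$. On an unstable plane, areas would grow at a rate of at least $e^{2\gamma L}=R^{3/2}$ per block, which is impossible for large $R$.

Write this projection at time $m_k$ as $\tilde\eta_k\tilde\xi_k^\top$ with $\|\tilde\eta_k\|=1$. For $W_k\subset\mathbb T$, let $\tilde f_k$ be the polynomial in (6) formed with $\tilde\xi_{k+3}$ and $\tilde\eta_{k-1}$. Its modulus at $U$ is $\|\tilde\Phi_U(m_{k+3},m_{k-1})\tilde\eta_{k-1}\|$. Hence $\inf_k[\tilde f_k]>0$ by (P1).

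*Row (i).* Suppose that $\delta_k>0$. By (8), we can switch $W_k$ so that $\tilde f_k\ne0$. Call the new feedback $U'$. The solution of $e^{-\gamma}F(U')$ through $\eta_{k-1}$ at time $m_{k-1}$ is bounded on $\mathbb Z$. For $e^{-\gamma}\tilde F(U')$, the backward bounded line is complementary to the forward bounded hyperplane. By (F2) and (F3), $\gamma$ belongs to exactly one of the two spectra. This is a contradiction.

*Row (iii).* Suppose that $\delta_k\not\to0$. By (8), we can switch infinitely many windows, separated by gaps tending to infinity, so that the corresponding values $|\tilde f_k|$ are bounded away from zero. For the new feedback $U'$, the sequence $e^{-\gamma}\tilde F(U')$ has an ED on $\mathbb Z_{\ge0}$ by Lemma 14 in the Appendix.

On the other hand, an ED for $e^{-\gamma}F(U')$ would imply that all its solutions satisfy

$$\|x_n\|\le\Gamma e^{-\alpha N}(\|x_{n-N}\|+\|x_{n+N}\|)\qquad(n\ge N).$$

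For a switched window $W_k$, the solution with $x_{m_{k-1}}=\eta_{k-1}$ stays uniformly bounded between the two neighbouring switched windows. As the gaps tend to infinity, this violates the inequality. Again $\gamma$ belongs to exactly one spectrum. ∎

**Proposition 12.** *Suppose that $\beta_{\mathbb T}(F(U))=\beta_{\mathbb T}(\tilde F(U))$ for all admissible $U$. If $\mathbb T=\{0\}$, then $e^{\sigma k}\delta_k\to0$ as $k\to+\infty$ for every $\sigma>0$. If $\mathbb T=\mathbb Z_{\ge0}$, then $\delta_k\to0$ in uniform mean.*

*Proof.* Assume that the conclusion fails. We choose an infinite set $\Omega\subset\mathbb N$ and integers $\ell_k\ge1$ for $k\in\Omega$ as follows.

- If $\mathbb T=\{0\}$, choose $\sigma>0$ and $\Omega$ so that $\delta_k\ge e^{-\sigma k}$ on $\Omega$ and the ratios of consecutive elements of $\Omega$ tend to infinity. Put $\ell_k=\lfloor k/2\rfloor$ and $(\nu,\nu')=(\frac23,\frac12)$.
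- If $\mathbb T=\mathbb Z_{\ge0}$, choose $\Omega$ of density $\vartheta>0$ within one residue class modulo $6$, with $\inf_\Omega\delta_k>0$. Put $\ell_k=1$ and $(\nu,\nu')=(2\vartheta,\vartheta)$.

The *extended window* of $k\in\Omega$ consists of $W_k$ and $\ell_k$ *side blocks* on each side of it. After discarding finitely many elements of $\Omega$, the extended windows are disjoint and lie in $\mathbb Z_{\ge0}$.

Let $R\ge R_*$. Apply Lemma 10 with $R_j=R$ on the side blocks and $R_j=R_*$ elsewhere. Below, $\Gamma$ denotes constants independent of $R$. Incomplete blocks contribute bounded factors and do not affect $\beta_{\mathbb T}$.

*Step 1: The feedback $U$.* By (14),

$$L\beta_{\mathbb T}(F(U))\ge\nu\log R-\Gamma.\tag{15}$$

In the first case, this is seen at the ends of the extended windows, where at least $k-1$ of the first $3k/2+O(1)$ blocks are side blocks. In the second case, the side blocks have density $2\vartheta$.

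*Step 2: Switching lowers the exponent of (1).* Let $U'$ be obtained by switching all $W_k$, $k\in\Omega$, in any way. Consider a product over $i\le\ell_k$ side blocks, then $W_k$, then $j\le\ell_k$ side blocks, where $i,j\ge1$. Expand both side products by (13). The term containing both rank-one parts vanishes because $W_k$ has been switched. Hence the norm is at most $\Gamma^{i+j+1}R^{\ell_k}$.

In the second case, each extended window therefore contributes a factor at most $\Gamma R$. In the first case, consider the first $l$ blocks, and let $k$ be the last element of $\Omega$ whose extended window has begun. The norm of their product is at most $\Gamma^lR^{p}$, where

$$p=\sum_{k'\in\Omega,\ k'<k}\ell_{k'}+\min\{l-k/2+1,\ k/2\}\le l/2+o(l).$$

In both cases,

$$L\beta_{\mathbb T}(F(U'))\le\nu'\log R+\Gamma.\tag{16}$$

*Step 3: A suitable switching nearly preserves the exponent of (2).* Suppose that $W_k\subset[n,m)$ has not yet been switched. Choose unit vectors $\zeta,\zeta'$ with $\zeta^\top\tilde\Phi(m,n)\zeta'=\|\tilde\Phi(m,n)\|$ for the current feedback. As a function of the feedback on $W_k$, the left side is a polynomial $\tilde f$ of the form (6). The current gains on $W_k$ are at most $4R_*$, so $[\tilde f]\gtrsim\|\tilde\Phi(m,n)\|$ by (P1). By (8), some switch of $W_k$ multiplies $\|\tilde\Phi(m,n)\|$ by at least $\delta_k/\Gamma$.

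If $n\in\mathbb T$, doing this successively for all unswitched windows in $[n,m)$ multiplies the norm by at least $e^{-\Gamma(m-n)}$. In the first case this uses that the elements of $\Omega$ up to $m$ have sum at most $\Gamma m$.

We now proceed in stages $N=1,2,\dots$. Before stage $N$, only finitely many windows have been switched, so the current exponent of (2) is still $\tilde\beta=\beta_{\mathbb T}(\tilde F(U))$. Choose $n\in\mathbb T$ and $m\ge n+N$ with

$$\log\|\tilde\Phi(m,n)\|\ge(\tilde\beta-1)(m-n).$$

Switch the remaining windows inside $[n,m)$ as just described. Switch arbitrarily all other remaining windows that begin before $m$. At most two of the latter meet $[n,m)$. They do so at its ends, and thus change the norm by a bounded factor. Later stages do not alter $[n,m)$, and every window is eventually switched. The resulting feedback satisfies

$$\beta_{\mathbb T}(\tilde F(U'))\ge\beta_{\mathbb T}(\tilde F(U))-\Gamma.\tag{17}$$

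Apply the hypothesis to $U$ and to $U'$. Then (15)–(17) give $(\nu-\nu')\log R\le\Gamma$, which is false for large $R$. ∎

It remains to control the scalar factor.

**Lemma 13.** *Let $c\in\mathcal L^{\rm Lya}$ be scalar. If $\beta_{\mathbb T}(cF(U))=\beta_{\mathbb T}(F(U))$ for all admissible $U$, then $c$ is $\mathbb T$-neutral.*

*Proof.* Put $g(m,n)=\frac1{m-n}\sum_{j=n}^{m-1}\log|c_j|$, and let $p\in\mathbb R$ with $|p|\ge1$. Apply Lemma 10 with $R_k=R\prod_{j\in J_k}|c_j|^p$, where $R$ is so large that all $R_k\ge R_*$.

The function $\varphi(t)=\beta_{\mathbb T}(|c|^tF(U))$ is convex, being an upper limit of affine functions. By (14),

$$\varphi(t)=\frac{\log R}L+\limsup_{\mathbb T}\,(p+t)g+O(1),$$

with a constant independent of $p$ and $R$. Since $\varphi(0)=\varphi(1)$ and $-p\notin(0,1)$, convexity gives $\varphi(0)\le\varphi(-p)$. Thus $\limsup_{\mathbb T}pg$ is bounded above independently of $p$. Letting $p\to\pm\infty$ yields $\lim_{\mathbb T}g=0$. ∎

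### 3.3. Proof of the main result

*Proof of Theorem 3.* Suppose that $T,c\in\mathcal L^{\rm Lya}$ satisfy the error condition of a given row. For admissible $U$, the sequences $T_{n+1}\tilde F_n(U_n)T_n^{-1}$ and $c_nF_n(U_n)$ differ by at most $(1+2\|U\|_\infty)\varepsilon_n$. By (F1) and Lemma 15 in the Appendix,

$$\tilde F(U)\text{ and }cF(U)\text{ have the same spectral data.}\tag{18}$$

If $c$ is $\mathbb T$-neutral, these are also the data of $F(U)$. Hence (b) implies (a).

Conversely, assume (a). By Proposition 11 or 12, the sequence $(\delta_k)$ satisfies the error condition of the row. In particular, $\inf_k\delta_k=0$. Each error condition is preserved under square roots, shifts, sums, and repeating every term a bounded number of times. Proposition 9 therefore gives $\tilde d=d$ and sequences $T,c$ for which $(\varepsilon_n)$ satisfies the same condition. By (a) and (18), $\beta_{\mathbb T}(cF(U))=\beta_{\mathbb T}(F(U))$ for all admissible $U$. Lemma 13 shows that $c$ is $\mathbb T$-neutral. ∎

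*Proof of Corollary 4.* We first verify uniform irreducibility. Let $\xi,\eta$ be unit vectors. Uniform complete controllability gives

$$\xi=\sum_{j=n}^{n+K-1}\Phi_A(n+K,j+1)B_ju_j,\qquad\|u_j\|\le\alpha .$$

For some $j$, the scalar product of the $j$-th term with $\xi$ is at least $1/K$. Put $x=\Phi_A(j,n)\eta$ and $V=u_jx^\top/(\alpha\|x\|)$. Consider the two feedbacks equal to $\pm V$ at time $j$ and zero elsewhere. Their values of $\xi^\top\Phi_U(n+K,n)\eta$ differ by at least $2\|x\|/(\alpha K)$, which is bounded away from zero. So Theorem 3 applies.

Now let $\inf_n\|B_n\|>0$, and let $T,c$ be as in statement (b). Constants may now depend on $T$ and $c$. The part of (3) that is linear in $V$ gives

$$T_{n+1}\tilde B_nV-c_nB_nVT_n=O(\varepsilon_n)\qquad(\|V\|\le1).$$

Let $z,x$ be orthonormal, and let $u$ be a unit vector with $\|B_nu\|=\|B_n\|$. Take $V=uz^\top$ and apply the last relation to $x$. We obtain $z^\top T_nx=O(\varepsilon_n)$ for all orthonormal pairs.

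Hence $T_n=\tau_nI+O(\varepsilon_n)$, where $|\tau_n|\asymp1$; take $\tau_n=1$ when $\varepsilon_n$ is not small. Replace $T_n$ by $I$ and $c_n$ by $c_n\tau_n/\tau_{n+1}$. Neutrality is preserved, and the new error is $O(\varepsilon_n+\varepsilon_{n+1})$. Finally, for $T_n=I$, the quantity (3) is comparable to $\|\tilde A_n-c_nA_n\|+\|\tilde B_n-c_nB_n\|$. ∎

## 4. Appendix

The following two lemmas are of a standard type. We prove the versions used above.

**Lemma 14** (Sparse transversal changes). *Let $M\in\mathcal L^{\rm Lya}$ have an ED on $\mathbb Z_{\ge0}$ with projections $P_n$, and put $P^u_n=I-P_n$. Let $M'\in\mathcal L^{\rm Lya}$ agree with $M$ outside disjoint intervals $[a_i,b_i)\subset\mathbb Z_{\ge0}$ of bounded length, where $a_{i+1}-b_i\to\infty$. Suppose that the maps*

$$P^u_{b_i}\Phi_{M'}(b_i,a_i):\operatorname{im}P^u_{a_i}\to\operatorname{im}P^u_{b_i}$$

*have uniformly bounded inverses. Then $M'$ has an ED on $\mathbb Z_{\ge0}$.*

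*Proof.* Block Gaussian elimination gives

$$\Phi_{M'}(b_i,a_i)=(I+Y_i)D_i(I+Z_i)^{-1},$$

where $Y_i=P_{b_i}Y_iP^u_{b_i}$, $Z_i=P^u_{a_i}Z_iP_{a_i}$ and $D_iP_{a_i}=P_{b_i}D_i$. The matrices $Y_i$, $Z_i$ and $D_i^{\pm1}$ are uniformly bounded. For $b_i\le n\le a_{i+1}$, put

$$S_n=\big(I+\Phi_M(n,b_i)Y_i\Phi_M(b_i,n)\big)\big(I+\Phi_M(n,a_{i+1})Z_{i+1}\Phi_M(a_{i+1},n)\big).$$

The two added terms have square zero. They decay exponentially in $n-b_i$ and $a_{i+1}-n$, respectively. Hence $S_n^{\pm1}$ is bounded, $S_{b_i}=I+Y_i+o(1)$ and $S_{a_i}=I+Z_i+o(1)$. For $a_i\le n<b_i-1$, put $S_{n+1}=M'_nS_nM_n^{-1}$. A finite initial segment is irrelevant.

The transformed matrix $S_{n+1}^{-1}M'_nS_n$ equals $M_n$ except at $n=b_i-1$, where it equals $D_i\Phi_M(a_i,b_i-1)+o(1)$. Without the terms $o(1)$, this system leaves the projections $P_n$ invariant, and each exceptional time costs a bounded factor in the dichotomy estimates. The exceptional times have density zero, so the estimates survive with a smaller exponent. Now apply (F2). ∎

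**Lemma 15** (Negligible errors). *Let $M,M'\in\mathcal L^{\rm Lya}$. If $\|M_n-M'_n\|$ satisfies the error condition in a row of Theorem 3, then $M$ and $M'$ have the same spectral data of that row.*

*Proof.* Row (i) is trivial, and row (iii) follows from (F2).

For row (ii), put $Z_n=\Phi_M(0,n)\Phi_{M'}(n,0)$. The differences

$$Z_{n+1}-Z_n=\Phi_M(0,n+1)(M'_n-M_n)\Phi_{M'}(n,0)$$

decay faster than every exponential. Hence $Z_n$ has a limit $Z$, and $\Phi_{M'}(n,0)\xi-\Phi_M(n,0)Z\xi$ also decays faster than every exponential. A nonzero solution decays at most exponentially. Therefore $Z$ is invertible and $\chi_{M'}(\xi)=\chi_M(Z\xi)$ for all $\xi\ne0$.

For row (iv), let $\gamma>\beta_{\mathbb Z_{\ge0}}(M)$. Choose $N$ with $\|\Phi_M(n+N,n)\|\le\frac12e^{\gamma N}$ for all $n\ge0$. There is $\epsilon>0$ such that $\|\Phi_{M'}(n+N,n)\|\le e^{\gamma N}$ unless $\|M_j-M'_j\|\ge\epsilon$ for some $j\in[n,n+N)$. Cut a long interval into pieces of length $N$. The proportion of exceptional pieces tends to zero uniformly as its length grows. Thus $\beta_{\mathbb Z_{\ge0}}(M')\le\gamma$. Exchanging $M$ and $M'$ gives equality of the exponents. ∎
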